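# The maximal gain of linear MPC is NP-hard to approximate for one fixed two-state plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fabiani and Goulart use mixed-integer linear programs to compute the maximal gain of a model predictive control (MPC) law and the error of a neural network that approximates it. We show that, unless P = NP, these programs admit no efficient approximate substitute, even in small fixed dimension. For one stable plant with two states and two inputs, with fixed stage cost and state constraints, it is NP-hard to distinguish a maximal gain of at most $1/2$ from one of at least $2^T$, where $T$ is the horizon. Only the input polygon, the terminal weight and the horizon vary. If the terminal weight is fixed too, computing the gain exactly in the 1-norm remains NP-hard. With four states, four inputs and varying weights, the worst-case error of the zero network is NP-hard to approximate within any constant factor. All instances are exponentially stable, recursively feasible and satisfy the linear independence constraint qualification. Their data have polynomially many bits, so the hardness is in the ordinary (weak) sense. With one state and a fixed number of inputs, the gain in the 1- and ∞-norms is computable in polynomial time.

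## I. Introduction

Model predictive control (MPC) of a linear system with quadratic cost and polyhedral constraints produces a continuous piecewise-affine (PWA) feedback law [2]. Evaluating it requires either an online quadratic program (QP) or a possibly very large lookup table. This has made neural network (NN) surrogates attractive, and has raised the question of how to certify them.

Fabiani and Goulart [1] base such a certificate on the worst-case value and the Lipschitz constant of the approximation error. They compute both through mixed-integer linear programs (MILPs). Their key ingredient is an MILP for the Lipschitz constant, or *maximal gain*, of the MPC law itself.

One may hope to do better, since the QP behind an MPC law is highly structured. The same dynamics, cost and constraints recur at every stage, and stages interact only through a state vector that is often very short. We show that this structure does not help in the worst case, already with two states.

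### A. Related works

The maximal gain was studied in [3]. The mixed-integer approach of [1] was accelerated in [4], and a related verification framework appears in [5]. Hardness of computing Lipschitz constants of rectified linear unit (ReLU) networks is shown in [7]–[9].

The closest work is by Li, Liu and You [6]. They prove that the Euclidean Lipschitz constant of the full solution map of a general multi-parametric QP is NP-hard to approximate within any factor below $\sqrt{17/16}$. By embedding ReLU networks in QPs, they also obtain the threshold $22/21$ with a scalar parameter. Their QP matrices are built from a graph or a network and are not required to come from a control problem. These reductions therefore do not settle the case of a time-invariant plant of bounded dimension, where moreover only the first optimal input is observed.

Löfberg [10] proves that global asymptotic stability of linear MPC is undecidable, even with three states and six inputs. In our instances stability is known in advance.

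The idea of treating two real coordinates as stacks of digits is due to Moore [11] and to Koiran, Cosnard and Garzon [12]. Here the stack operations must be carried out by the optimality conditions of a convex, time-invariant control problem.

### B. Summary of contributions

- For one fixed plant with two states and two inputs, we prove that the maximal gain is NP-hard to approximate within a factor $2^T$ in every $\alpha$-norm. The horizon, the terminal weight and an input polygon with $O(T)$ edges vary (Theorem 5.5).
- With the terminal weight fixed to the Lyapunov solution, so that the QP Hessian is uniformly well conditioned, we prove that exact computation in the 1-norm is NP-hard (Theorem 5.6).
- For every constant factor, we give a fixed plant with four states and four inputs on which the worst-case error of the zero network is NP-hard to approximate within that factor. Here all weights vary (Theorem 6.2).
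- We show that the first result is sharp in two respects. On its instances, the gap spans the range between two elementary bounds up to constants. Moreover, one state with a fixed number of inputs is tractable in the 1- and ∞-norms (§VII).

### C. Paper organization

§II states the problem and §III analyzes a family of planar controllers. §IV encodes an NP-complete problem in a two-register program, which §V embeds in an input constraint. §VI treats the approximation error, and §VII discusses sharpness and scope.

### Notation

The Euclidean norm is $\|\cdot\|$, and $\|x\|_Q^2=x^\top Qx$. For $\alpha\in[1,\infty]$, $\|\cdot\|_\alpha$ is the vector or induced matrix norm, and $\mathcal L_\alpha(F,\mathcal X)$ is the corresponding Lipschitz constant of $F$ on $\mathcal X$. We write $u_+=\max\{u,0\}$ and use $\partial$ for the convex subdifferential. The entries of a planar vector $x$ are $x^{(1)},x^{(2)}$, and tuples denote column vectors. Transposition is $\top$, whereas $A^T$ is a power of $A$.

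## II. A certification problem

Given polytopes $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$ with the origin in their interiors, and weights $Q,R,P\succ0$, consider

$$
\begin{aligned}
\min_{v_0,\dots,v_{T-1}}\quad&\tfrac12\|x_T\|_P^2+\tfrac12\sum_{t=0}^{T-1}\big(\|x_t\|_Q^2+\|v_t\|_R^2\big)\\
\text{s.t.}\quad&x_0=x,\quad x_{t+1}=Ax_t+Bv_t,\quad x_t\in\mathcal X,\quad v_t\in\mathcal U\qquad(0\le t<T).
\end{aligned}\tag{1}
$$

The MPC law is $u_{\rm MPC}(x)=v_0^\star(x)$, and its maximal gain is $\mathcal L_\alpha(u_{\rm MPC},\mathcal X)$. For a ReLU network $u_{\rm NN}$, put $e=u_{\rm NN}-u_{\rm MPC}$ and $\bar e_\alpha=\max_{x\in\mathcal X}\|e(x)\|_\alpha$. Every instance we construct meets the following requirements, taken from [1].

**Standing Assumption 2.1.** Problem (1) is recursively feasible from every $x\in\mathcal X$, the origin is exponentially stable in closed loop, and the linear independence constraint qualification (LICQ) holds at every optimizer. □

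The condition $x_0\in\mathcal X$ involves no decision variable and is not counted in LICQ. Data are rational and written in binary. The horizon is written in unary, so (1) is a QP of polynomial size.

We reduce from PARTITION, which is NP-complete [13]. Given positive integers $a_1,\dots,a_N$, it asks whether $\sum_i\sigma_ia_i=0$ for some $\sigma\in\{-1,1\}^N$. If so, we call the instance *solvable*.

## III. Stability analysis of a family of planar controllers

Let $0<\lambda\le1/10$, $0<\tau\le1/5$ and $M\ge0$ be rational, let $\rho=1/100$ and $T\ge4$, and put

$$
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad S=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad b=(0,1),\qquad q=(-\tau,1).
$$

We use the data

$$
A=\lambda J,\quad B=[\,b\ \ 0\,],\quad Q=S-A^\top SA,\quad R=\rho I,\quad P=S+Mqq^\top,\quad \mathcal X=[-1,1]^2.\tag{2}
$$

Since $I\preceq S\preceq3I$, we have $0.97I\preceq S-3\lambda^2I\preceq Q\preceq S$. Also $Q_{22}\ge1.98$. Writing $v=(u,\nu)$, we take

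$$
\mathcal U=\{(u,\nu): g(u)\le\nu\le3\}.
$$

Here $g$ is convex and PWA with $g(0)<0$. Its slopes take both signs and have modulus in $[1,\sqrt2]$. The input $\nu$ acts like the slack variable of a soft constraint, and eliminating it gives the convex input cost

$$
h(u)=\tfrac\rho2\big(u^2+g(u)_+^2\big).
$$

The three lemmas of this section are proved in the Appendix.

**Lemma 3.1.** Standing Assumption 2.1 holds. For $x\in\mathcal X$, the optimizer satisfies $\|x_t\|\le1.5\lambda\|x\|$ for $t\ge1$, $\|v_t\|\le15\lambda\|x\|$ and $\nu_t=g(u_t)_+$. It remains optimal if the state constraints are dropped. A sequence $(u_t)$ is optimal if and only if $y_t\in\partial h(u_t)$ for all $t$, where

$$
p_T=Px_T,\qquad p_t=Qx_t+A^\top p_{t+1},\qquad y_t=-b^\top p_{t+1}.\tag{3}
$$

□

The *pattern* of $x$ is the sequence of faces of $\mathcal U$ whose relative interiors contain the optimal inputs. Stage $t$ is *pinned* if its face is a vertex. For an unpinned stage, let $s_t$ be the slope of its edge, or $0$ if its face is $\mathcal U$ itself, and set $r_t=\rho(1+s_t^2)$. For a pinned stage set $r_t=\infty$, meaning that $u_t=0$ in the next formula. Define symmetric matrices $\Pi_t$ by

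$$
\xi^\top\Pi_t\xi=\min\Big\{\|x_T\|_P^2+\sum_{j=t}^{T-1}\big(\|x_j\|_Q^2+r_ju_j^2\big):\ x_t=\xi,\ x_{j+1}=Ax_j+bu_j\Big\}.\tag{4}
$$

We abbreviate $\Pi_1$ to $\Pi$, with entries $\Pi_{ij}$. If stages $1,\dots,T-1$ are all pinned, then $\Pi$ equals

$$
\Pi^\circ=S+M(A^{T-1})^\top qq^\top A^{T-1}.
$$

**Lemma 3.2.** (i) On the states with a given pattern, $u_{\rm MPC}$ agrees with an affine map of gain

$$
K=\frac{\lambda}{r_0+\Pi_{22}}\begin{bmatrix}1\\ s_0\end{bmatrix}\begin{bmatrix}\Pi_{22}&-\Pi_{12}\end{bmatrix},\tag{5}
$$

where $K=0$ if stage $0$ is pinned. The maximal gain is at most the largest $\|K\|_\alpha$ among the patterns occurring in $\mathcal X$. It is at least $\|K\|_\alpha$ for each pattern occurring on a nonempty open set.

(ii) If $\Delta$ denotes the difference between the optimizers for two states in $\mathcal X$, then

$$
0.97\sum_{t\ge1}\|\Delta x_t\|^2+\rho\sum_{t\ge0}\|\Delta v_t\|^2\le\lambda^2\|\Pi^\circ\|\,\|\Delta x_0\|^2 .
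$$

□

We will take $g(u)$ close to $|u|$, so that $h(u)$ is close to $\rho u^2$. The *nominal problem* is the unconstrained problem with $\rho u^2$ in place of $h(u)$. Its optimal inputs are linear functions $\ell_t(x)$. Put $\bar x=(-1,1)$ and $\bar u_t=\ell_t(\bar x)$.

**Lemma 3.3.** We have $\bar u_0\le-\lambda/4$ and $0<\bar u_{t+1}\le\bar u_t/2$ for $1\le t\le T-2$. Moreover, $\ell_{T-1}(x)=-\psi_1x^{(1)}+\psi_2x^{(2)}$ with $\psi_1,\psi_2\ge\lambda^{2T}$. □

Thus the nominal trajectory uses a different part of the input range at each stage. This lets a time-invariant constraint carry a different instruction for each stage.

## IV. Mathematical background: two-register programs

Let $G=2I+J$, with columns $G_1=(2,-1)$ and $G_2=(1,2)$. A *program* consists of a threshold $c\ge2$ and a list of instructions acting on $z\in\mathbb R^2$. For $i\in\{1,2\}$, the instructions are:

- $\mathrm{kick}(i,w)$, with rational size $w\ge50$, which replaces $z$ by $z+w\,\mathrm{sgn}(z^{(i)})G_i$;
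- $\mathrm{test}(i)$, which leaves $z$ unchanged.

**Definition 4.1.** A run is *weakly accepting* if $z^{(i)}\ne0$ before each $\mathrm{kick}(i,w)$ and $|z^{(i)}|\le2c$ at each $\mathrm{test}(i)$. It is *strongly accepting* if it starts with $\|z\|_\infty\le c/2$, has $|z^{(i)}|\ge w/25$ before each $\mathrm{kick}(i,w)$, and has $|z^{(i)}|\le c/2$ at each $\mathrm{test}(i)$. □

**Lemma 4.2.** From a PARTITION instance one can construct in polynomial time a program such that:

1. if some run is weakly accepting, then the instance is solvable;
2. if the instance is solvable, then for every $\tau\in(0,1/5]$ a strongly accepting run starts on the line spanned by $G(1,\tau)$. □

*Proof.* We first build a subroutine $\mathrm{move}(i;\mu,\beta)$ for $\mu>0$ and $\beta\ge\max\{12\mu,600\}$. Put $w=(\beta-2\mu)/5$, so that $w\ge\beta/6\ge\max\{2\mu,100\}$.

The subroutine first kicks register $i$ repeatedly. The partial sums of the sizes are the numbers $50\cdot2^j\le w/2$, $j\ge0$, followed by $w$. This takes $O(\log w)$ kicks. Each has size at least $50$, and each after the first has size at most three times the preceding partial sum. The subroutine ends with one kick of size $2w+\mu$ on the other register.

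Suppose that initially $\sigma=\mathrm{sgn}(z^{(i)})\ne0$ and the other register has modulus at most $\beta/12\le w/2$. Kicks on register $i$ preserve its sign, so together they add $\sigma wG_i$. The other register then has modulus at least $w/2$. Its sign is $-\sigma$ if $i=1$, and $\sigma$ if $i=2$. The total effect is therefore

$$
\mathrm{move}(1;\mu,\beta):\ z\mapsto z-\sigma(\mu,\beta),\qquad
\mathrm{move}(2;\mu,\beta):\ z\mapsto z+\sigma(\beta,-\mu).\tag{6}
$$

If moreover $|z^{(i)}|\ge2$ initially, every kick has the margin required for strong acceptance. Indeed, the first size is $50$, a partial sum $s$ leaves $|z^{(i)}|\ge2s$, and $w/2\ge(2w+\mu)/25$.

Now set $c=2^{N+2}$ and $\Gamma=5c(1+\sum_ia_i)$. The program is:

- $\mathrm{test}(1)$ and $\mathrm{test}(2)$;
- $\mathrm{move}(1;\,2^{N+1-i},\,16^i\Gamma+5ca_i)$ for $i=1,\dots,N$;
- $\mathrm{move}(2;\,16^i\Gamma,\,16^{2N+1-i}\Gamma)$ for $i=N,\dots,1$;
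- $\mathrm{test}(2)$.

Suppose that a run starts with $\|z\|_\infty\le2c$ and has not yet kicked a zero register. By induction, before move $i$ of the first pass,

$$
|z^{(2)}|\le\sum_{j=0}^{i-1}16^j\Gamma\le16^i\Gamma/15 .
$$

After that pass $|z^{(1)}|\le3c\le\Gamma$. Hence, before move $i$ of the second pass, $|z^{(1)}|\le16^{2N+1-i}\Gamma/15$. So (6) applies to every move.

In a weakly accepting run, the total change of $z^{(2)}$ is $-5c\sum_i\sigma_ia_i$ plus an integer multiple of $\Gamma$, where the $\sigma_i$ are the signs in the first pass. This change is a multiple of $5c$ of modulus at most $4c$, so it vanishes. Then $1+\sum_ia_i$ divides $\sum_i\sigma_ia_i$, which must be zero.

Conversely, let $\sum_i\sigma_ia_i=0$. Start on the line spanned by $G(1,\tau)=(2+\tau,2\tau-1)$ with $z^{(1)}=\sum_i\sigma_i2^{N+1-i}$. The initial second register, say $\zeta$, satisfies $|\zeta|\le|z^{(1)}|\le c/2$.

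Before move $i$ of the first pass, $z^{(1)}=\sum_{j\ge i}\sigma_j2^{N+1-j}$ has sign $\sigma_i$ and modulus at least $2$. Before move $i$ of the second pass, $z^{(2)}=\zeta-\sum_{j\le i}\sigma_j16^j\Gamma$ has sign $-\sigma_i$ and modulus at least $2$. The run ends with $z^{(2)}=\zeta$ and is strongly accepting. ∎

## V. Maximum gain computation as a partition problem

We now construct $g$ so that, along pinned stages, the optimality conditions execute the program backwards in time.

### A. The input polygon

Let the program of Lemma 4.2 have $\Lambda$ instructions, the $k$-th referring to register $i_k$. Let $w_\Sigma$ be the sum of its kick sizes, and $W=c+3w_\Sigma$. Let $D\ge3$ be the least integer with $100^D\ge24W$. Choose any even $T\ge4(\Lambda+1)D$ of polynomial size, and assign instruction $k$ to stage

$$
t_k=T-2kD-i_k+1 .
$$

Register 1 is thus read at even stages and register 2 at odd stages. The instruction stages lie in $[T/2,\,T-1-D]$ and are at least $D$ apart. The other stages in $\{1,\dots,T-1\}$ are called *idle*. Put

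$$
(w_t,W_t)=\begin{cases}(w,W)&\text{at a kick of size }w,\\(0,c)&\text{at a test},\\(0,W)&\text{at an idle stage}.\end{cases}
$$

We use a small parameter $\varepsilon$. In §V and §VI, $O(\varepsilon^a)$ denotes a quantity bounded by $C\varepsilon^a$, uniformly over $\mathcal X$. Here $C$ is independent of $\varepsilon$, and $\log C$ is bounded by a fixed polynomial in $T$ and the encoding lengths of the program, $\lambda$, $\tau$ and $M$. By Lemma 3.3, the reciprocals of $\psi_1$, $\psi_2$, $\bar u_t$ and $\bar u_t-\bar u_j$ ($t\ne j$) are $O(1)$. Taking $\varepsilon$ to be a negative power of $4$ with a sufficiently large polynomial exponent therefore meets every smallness requirement below.

Set $o_0=0$ and, for $1\le t\le T-1$,

$$
\gamma_t=\frac{\lambda^{t+1}W_t}{\rho\,\bar u_t},\qquad o_t=\gamma_t\bar u_t+2\sum_{j=t+1}^{T-1}\gamma_j(2\bar u_t-\bar u_j).
$$

The *reference trajectory* $(\hat x_t,\hat u_t,\hat p_t,\hat y_t)$ solves the unconstrained problem with input costs $\rho(u_t^2+\varepsilon o_tu_t)$ from $\hat x_0=(1-\sqrt\varepsilon)\bar x$. It satisfies (3) and

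$$
\hat y_t=\rho(2\hat u_t+\varepsilon o_t),\qquad \hat u_t=\bar u_t+O(\sqrt\varepsilon).
$$

Finally, define

$$
u_t^\pm=\hat u_t\pm\varepsilon\lambda^{t+1}w_t,\qquad
\varphi(u)=\sum_{t=1}^{T-1}\gamma_t\big[(u-u_t^-)_++(u-u_t^+)_+\big],\qquad
g(u)=|u|-\varepsilon^2+\varepsilon\varphi(u).\tag{7}
$$

The slopes of $g$ are $-1$ on the negative axis and lie in $[1,1+O(\varepsilon)]$ on the positive axis, so §III applies. The polygon $\mathcal U$ has at most $2T+1$ edges. It is computable in polynomial time, since $\bar u$ and $\hat u$ solve rational linear systems of polynomial encoding length.

All $u_t^\pm$ exceed $\varepsilon^2$, while $g(0)<0$. Hence a stage is pinned exactly when its optimal input $u$ is one of the points $u_j^\pm$.

**Lemma 5.1.** For $1\le t\le T-1$, the set

$$
I_t^\pm=\{f:\ \hat y_t+\varepsilon\lambda^{t+1}f\in\partial h(u_t^\pm)\}
$$

is an interval. Its endpoints are within $1/4$ of those of $[-W_t,W_t]$ if $w_t=0$, and of those of $\pm[w_t/50,\ w_t/50+W_t]$ if $w_t>0$. □

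*Proof.* For $\varepsilon^2<u\le3$,

$$
\partial h(u)=\rho\big(u+g(u)\,\partial g(u)\big)=\rho\big(2u+\varepsilon(\varphi(u)+u\,\partial\varphi(u))\big)+O(\varepsilon^2).\tag{8}
$$

Take $u=u_t^\pm$. By Lemma 3.3, the kinks with index $j>t$ lie below $u$, and those with $j<t$ lie above it. Therefore

$$
\varphi(u)=2\sum_{j>t}\gamma_j(\bar u_t-\bar u_j)+O(\sqrt\varepsilon),\qquad
\partial\varphi(u)=2\sum_{j>t}\gamma_j+\gamma_t(1+Y),
$$

where $Y=[-1,1]$ if $w_t=0$, and $Y=\pm[0,1]$ otherwise. Substituting into (8) gives

$$
\partial h(u_t^\pm)=\hat y_t+\varepsilon\lambda^{t+1}(\pm2\rho w_t+W_tY)+O(\varepsilon^{3/2}),
$$

and $2\rho=1/50$. ∎

### B. Optimality conditions as a program run

Consider any trajectory of the plant, with $p_t$ and $y_t$ given by (3). Let $\delta$ denote its difference from the reference, divided by $\varepsilon$. Define

$$
z_t=-GA^{-t}\delta x_t,\qquad \omega_t=\lambda^{-t-1}\delta u_t,\qquad f_t=\lambda^{-t-1}\delta y_t,\qquad \chi=\lambda^{-T}Mq^\top\delta x_T .
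$$

Let $d_t=J^{-t-1}b$. This vector is $\pm(1,0)$ for even $t$ and $\pm(0,1)$ for odd $t$.

**Lemma 5.2.** For $1\le t\le T-1$,

$$
z_t=z_{t+1}+\omega_tGd_t,\qquad f_t=d_t^\top z_{t+1}-E_t,\tag{9}
$$

where

$$
E_t=\lambda^{2(T-1-t)}\chi\,q^\top J^{T-1-t}b+\sum_{j=t+1}^{T-1}\lambda^{2(j-t)}\omega_j\,b^\top SJ^{j-t}b .\tag{10}
$$

If $t$ is an instruction stage, $|\chi|\le3W$, and $|\omega_j|=w_j$ for all $j>t$, then $|E_t|\le1/4$. □

*Proof.* The first identity restates the plant equation. For the second, put $\pi_t=\delta p_t-S\delta x_t$. From $S=Q+A^\top SA$ we obtain

$$
\pi_T=\lambda^T\chi q,\qquad \pi_t=A^\top\pi_{t+1}+A^\top Sb\,\delta u_t .
$$

Unrolling this recursion gives $b^\top\pi_{t+1}=\lambda^{t+1}E_t$. Since $b^\top S=b^\top G$ and $G$ commutes with $J$, we also have $-b^\top S\delta x_{t+1}=\lambda^{t+1}d_t^\top z_{t+1}$. Together these give (9).

For the last claim, note that $|q^\top J^kb|\le1$ and $|b^\top SJ^kb|\le2$ for all $k$. The spacing of the instruction stages then gives

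$$
|E_t|\le3W\lambda^{2D}+\frac{2W\lambda^{2D}}{1-\lambda^2}\le6W\cdot100^{-D}\le\tfrac14 .\qquad\blacksquare
$$

**Proposition 5.3.** For every $M\ge0$ and $\tau\in(0,1/5]$, the polygon defined by (7) has the following properties.

(i) If stages $T/2,\dots,T-1$ are all pinned for some $x\in\mathcal X$, then the PARTITION instance is solvable.

(ii) If the instance is solvable, there is $x^*$ with $\|x^*\|_\infty\le1-\varepsilon^2$ such that, whenever $\|x-x^*\|_\infty\le\varepsilon^2$, stages $1,\dots,T-1$ are pinned and stage $0$ lies on the edge of slope $-1$. □

*Proof.* (i) We first show that each pinned stage uses its own vertices. For $|u|\le3$, every element of $\partial h(u)$ equals $2\rho u+O(\varepsilon)$. This follows from (8), together with $h'(u)=\rho u$ for $|u|\le\varepsilon^2$ and $h'(u)=\rho(2u+\varepsilon^2)$ for $u\le-\varepsilon^2$. The nominal problem has Hessian at least $2\rho I$. Comparing optimality conditions therefore gives $u_t=\ell_t(x)+O(\varepsilon)$ for all $t$.

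Stage $T-1$ is pinned, and $\bar u_{T-1}$ is the smallest of $\bar u_1,\dots,\bar u_{T-1}$. Hence $u_{T-1}\ge\bar u_{T-1}-O(\sqrt\varepsilon)$, and so

$$
\psi_1(1+x^{(1)})+\psi_2(1-x^{(2)})=\ell_{T-1}(\bar x)-\ell_{T-1}(x)\le O(\sqrt\varepsilon).
$$

Both terms on the left are nonnegative on $\mathcal X$. Thus $x=\bar x+O(\sqrt\varepsilon)$ and $u_t=\bar u_t+O(\sqrt\varepsilon)$. For $t\ge T/2$ this forces $u_t\in\{u_t^-,u_t^+\}$. That is, $\omega_t=\sigma_tw_t$ for a sign $\sigma_t$, and optimality gives $f_t\in I_t^{\sigma_t}$.

Next we bound $\chi$. The last three stages are idle and $d_{T-3}=-d_{T-1}$. Equations (9) and (10) give

$$
f_{T-1}+f_{T-3}=-(1-\lambda^4)\chi .
$$

Both terms on the left have modulus at most $W+1/4$, so $|\chi|\le3W$. By Lemma 5.2, $|E_t|\le1/4$ at every instruction stage.

At a kick, Lemma 5.1 now gives $\sigma_td_t^\top z_{t+1}\ge w_t/50-1/2>0$. The register being read is therefore nonzero, and (9) performs exactly the prescribed kick. At a test, $|d_t^\top z_{t+1}|\le c+1/2\le2c$. Hence $z_T,z_{T-1},\dots,z_{T/2}$ is, apart from idle steps, a weakly accepting run. Lemma 4.2 shows that the instance is solvable.

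(ii) Take the strongly accepting run of Lemma 4.2, and choose $x_T$ so that $z_T$ is its initial point. Since $T$ is even, $\delta x_T$ is a multiple of $(1,\tau)$, so $\chi=0$. Run the plant backwards with $\omega_t=w_t\,\mathrm{sgn}(d_t^\top z_{t+1})$ for $t=T-1,\dots,1$. By (9), $z_t$ follows the given run, and each $u_t$ is $u_t^+$ or $u_t^-$.

Throughout, $\|z_t\|_\infty\le c/2+2w_\Sigma$ and $|E_t|\le w_\Sigma$, so $|f_t|\le W-1$. At a test, $|f_t|\le c/2+1/4\le c-3/4$. At a kick,

$$
\mathrm{sgn}(\omega_t)f_t\ge w_t/25-1/4\ge w_t/50+3/4 .
$$

In every case $f_t$ lies in the relevant interval $I_t^\pm$, at distance at least $1/2$ from its endpoints.

It remains to choose stage $0$. The value $y_0=2\rho\hat u_0+O(\varepsilon)$ is already determined. Put $u_0=y_0/(2\rho)-\varepsilon^2/2$. Then $u_0=\hat u_0+O(\varepsilon)<-\lambda/5$, so $h'(u_0)=y_0$. The initial state

$$
x^*=A^{-1}(x_1-bu_0)=(1-\sqrt\varepsilon)\bar x+O(\varepsilon)
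$$

satisfies $\|x^*\|_\infty\le1-\varepsilon^2$, and the trajectory is optimal by Lemma 3.1.

For $\|x-x^*\|_\infty\le\varepsilon^2$, keep $u_1,\dots,u_{T-1}$ and solve the linear equation $\rho(2u_0+\varepsilon^2)-y_0=0$ again for $u_0$. Its coefficient of $u_0$ is $2\rho+\Pi^\circ_{22}\ge2$. So $u_0$ and all $y_t$ change by $O(\varepsilon^2)$, and all $f_t$ change by $O(\varepsilon)$. The optimality conditions continue to hold. ∎

### C. From pinned stages to the gain

When all later stages are pinned, the first input alone must respond to the terminal penalty. A single unpinned late stage relieves it of that task.

**Proposition 5.4.** Let $\lambda^{T/2-1}\le\tau\le1/5$ and $M=\lambda^{2-2T}\tau^{-2}$. Then $\|\Pi^\circ\|\le4+\tau^{-2}$, and:

(i) if the instance is unsolvable, $\mathcal L_\alpha(u_{\rm MPC},\mathcal X)\le5\lambda$ for all $\alpha\in[1,\infty]$;

(ii) if it is solvable, the gain on the square of Proposition 5.3(ii) satisfies $|K_{12}|=\lambda(\tau^{-1}-1)/3.02$. □

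*Proof.* Since $J^{T-1}=\pm J$ and $J^\top q=-(1,\tau)$,

$$
\Pi^\circ=S+\tau^{-2}(1,\tau)(1,\tau)^\top .
$$

This gives the norm bound. It also gives $\Pi^\circ_{22}=3$ and $\Pi^\circ_{12}=\tau^{-1}-1$, so (ii) follows from (5) with $r_0=0.02$.

For (i), Proposition 5.3 shows that every occurring pattern has an unpinned stage $k\ge T/2$. In (4), start from $x_1=\xi$ and use only the input $u_k$. The resulting cost is

$$
\xi^\top S\xi+(r_k+2)u_k^2+2u_k\,b^\top SA^k\xi+M(q^\top x_T)^2,\tag{11}
$$

where $x_T=A^{T-1}\xi+A^{T-1-k}bu_k$. Since $|q^\top J^jb|\ge\tau$ for all $j$, we can make $q^\top x_T=0$ with

$$
|u_k|\le\lambda^k\|q\|\,\|\xi\|/\tau\le0.11\|\xi\| .
$$

Then (11) is at most $4\|\xi\|^2$, so $Q\preceq\Pi\preceq4I$. Consequently $|\Pi_{12}|\le(4-0.97)/2<1.98\le\Pi_{22}$. By (5), the moduli of the entries of $K$ sum to at most $2(1+\sqrt2)\lambda<5\lambda$. Lemma 3.2(i) completes the proof. ∎

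We can now state the main results. They concern the data (2) with $\lambda=1/10$, namely

$$
A=\begin{bmatrix}0&0.1\\-0.1&0\end{bmatrix},\quad B=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad Q=\begin{bmatrix}1.98&-1.01\\-1.01&1.98\end{bmatrix},\quad R=0.01I,\quad\mathcal X=[-1,1]^2.\tag{12}
$$

**Theorem 5.5.** Fix (12) and any $\alpha\in[1,\infty]$. Given $T$, $P$ and a polygon $\mathcal U$ with at most $2T+1$ edges for which Standing Assumption 2.1 holds, it is NP-hard to distinguish

$$
\mathcal L_\alpha(u_{\rm MPC},\mathcal X)\le\tfrac12\qquad\text{from}\qquad\mathcal L_\alpha(u_{\rm MPC},\mathcal X)\ge2^T .
$$

□

*Proof.* Apply Proposition 5.4 with $\tau=10^{1-T/2}$. Then $M=10^{3T-4}$ has $O(T)$ bits. An unsolvable instance gives a maximal gain of at most $1/2$. A solvable one gives at least $|K_{12}|=(10^{T/2-1}-1)/30.2$, which exceeds $2^T$ because $T\ge24$. ∎

The large terminal weight produces the gap, but hardness persists without it. The next result uses $P=S$, the classical choice for a stable plant [14]. The eigenvalues of the condensed QP Hessian then lie in $[\rho,\ \rho+3/(1-\lambda)^2]$, so its condition number is below $400$ for every horizon.

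**Theorem 5.6.** Fix (12) and $P=S$. Given $T$ and a polygon $\mathcal U$ with at most $2T+1$ edges for which Standing Assumption 2.1 holds, it is NP-hard to decide whether $\mathcal L_1(u_{\rm MPC},\mathcal X)\ge20/101$. □

*Proof.* Use Proposition 5.3 with $M=0$ and $\tau=1/5$. Every pattern has $Q\preceq\Pi\preceq S$, hence $|\Pi_{12}|<\Pi_{22}$. Unless $K=0$, formula (5) gives

$$
\|K\|_1=\frac{1+|s_0|}{10}\cdot\frac{\Pi_{22}}{r_0+\Pi_{22}} .
$$

For a solvable instance, the values $\Pi_{22}=2$, $s_0=-1$ and $r_0=0.02$ occur on an open set. There $\|K\|_1=20/101$.

For an unsolvable instance, every occurring pattern has an unpinned stage $k\ge1$. Minimizing (11) over $u_k$ with $\xi=b$, and using $|b^\top SJ^kb|\ge1$, gives $\Pi_{22}\le2-\lambda^{2T}/3$. If $s_0=0$, then $\|K\|_1\le1/10$. Otherwise $|s_0|\le1+O(\varepsilon)$ and $r_0\ge0.02$, so $\|K\|_1<20/101$ by the choice of $\varepsilon$. There are finitely many patterns, and Lemma 3.2(i) gives the claim. ∎

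## VI. Hardness of quantifying the approximation error

Deep networks can themselves encode hard problems. To isolate the difficulty caused by the MPC law, we keep the network fixed.

**Corollary 6.1.** Fix any ReLU network $u_{\rm NN}:\mathbb R^2\to\mathbb R^2$. In the setting of Theorem 5.5, $\mathcal L_\alpha(e,\mathcal X)$ is NP-hard to approximate within a factor $2^{T/2}$. □

*Proof.* Let $L_0=\mathcal L_\alpha(u_{\rm NN},\mathcal X)$. The two cases give $\mathcal L_\alpha(e,\mathcal X)\le L_0+1/2$ and $\mathcal L_\alpha(e,\mathcal X)\ge2^T-L_0$. The ratio exceeds $2^{T/2}$ once $T$ exceeds a constant, which the construction allows. ∎

To reach the worst-case error, we make a difference quotient of the planar law appear as a control input.

**Theorem 6.2.** Fix a rational $\lambda\in(0,1/200]$, the plant $(\mathrm{diag}(A,A),\mathrm{diag}(B,B))$ with $A,B$ as in (2), the set $\mathcal X=[-1,1]^4$ and the network $u_{\rm NN}\equiv0$. Given weights, an input polytope and a horizon for which Standing Assumption 2.1 holds, it is NP-hard to distinguish $\bar e_\infty\le22\lambda$ from $\bar e_\infty\ge1/8$. □

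*Proof.* Take the planar instance of Proposition 5.4 with $\tau=2\lambda$, call its law $u_{\rm pl}$, and put $\eta=\varepsilon^2$. Write the new state as $(\xi,\zeta)$ and the new input as $(v',v'')$, and set

$$
x^\pm=(1-\eta)\xi\pm\eta\zeta,\qquad v^\pm=(1-\eta)v'\pm\eta v'' .
$$

Both pairs $(x^\pm,v^\pm)$ obey the planar dynamics, and $(\xi,\zeta)\in[-1,1]^4$ implies $x^\pm\in[-1,1]^2$. Impose $v^\pm\in\mathcal U$, and let the cost be the sum of the two planar costs.

Without state constraints, this problem splits into two planar ones. For $t\ge1$, Lemmas 3.1 and 3.2(ii) give

$$
\|\xi_t\|\le\frac{1.5\sqrt2\,\lambda}{1-\eta}<1,\qquad
\|\zeta_t\|^2\le\frac{4\lambda^2+1/4}{0.97}\,\|\zeta\|^2<1 .
$$

The state constraints are thus inactive, and $\mathcal X$ is invariant. Exponential stability and LICQ are preserved by the invertible changes of coordinates. The resulting law is

$$
u_{\rm MPC}(\xi,\zeta)=\left(\frac{u_{\rm pl}(x^+)+u_{\rm pl}(x^-)}{2(1-\eta)},\ \frac{u_{\rm pl}(x^+)-u_{\rm pl}(x^-)}{2\eta}\right).
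$$

The first block has norm at most $15\sqrt2\lambda/(1-\eta)\le22\lambda$. For an unsolvable instance, the second has ∞-norm at most $5\lambda$.

For a solvable instance, take $\xi=x^*/(1-\eta)$ and $\zeta=b$. Both $x^\pm$ lie in the square of Proposition 5.3(ii), so the second block is $Kb$. Its first entry has modulus $(1/2-\lambda)/3.02>1/8$. ∎

Since $\lambda$ can be fixed arbitrarily small, this excludes every constant approximation factor unless P = NP.

## VII. Discussion

### A. The elementary bounds cannot be improved on these instances

Two bounds on $\mathcal L_2(u_{\rm MPC},\mathcal X)$ are immediate for the instances of Theorem 5.5. The gain at the origin is a lower bound, and it is at least $0.99\lambda$ by (5). Lemma 3.2(ii) gives the upper bound $\lambda\sqrt{\|\Pi^\circ\|/\rho}\le11\lambda/\tau$, which is of a familiar type (compare [15]).

By Proposition 5.4, the maximal gain is either at most $5\lambda$ or at least $\lambda/(4\tau)$. It is therefore NP-hard to decide whether it lies within a factor $6$ of the lower bound or within a factor $44$ of the upper bound.

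The same instances limit certificates. Suppose that every instance had a polynomial-size proof, checkable in polynomial time, of an upper bound within a factor $2^T$ of its maximal gain. Unsolvable PARTITION instances would then have short certificates, and NP = coNP.

### B. Two states are necessary

**Proposition 7.1.** For $n=1$, fixed $m$ and $\alpha\in\{1,\infty\}$, the maximal gain is computable in polynomial time. □

*Proof.* Let $h_0(u)=\min\{\frac12\|v\|_R^2:v\in\mathcal U,\ Bv=u\}$, which is strictly convex on its domain. If $\mathcal U$ has $p$ inequalities, it has at most $(p+1)^m$ faces. For each face, the optimality conditions show that the values $u$ whose minimizer lies in its relative interior form an interval.

The optimal $u_t=Bv_t$ minimizes $h_0(u)+V(Ax_t+u)$, where $V$ is the convex cost-to-go, including the constraints. Both functions are piecewise quadratic with polyhedral domains. Hence some $y\in\partial h_0(u_t)$ satisfies $-y\in\partial V(x_{t+1})$.

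For two optimal trajectories, monotonicity of these subdifferentials, strict for $h_0$, gives $\Delta u_t\,\Delta x_{t+1}\le0$. Since $\Delta x_{t+1}-\Delta u_t=A\Delta x_t$, both $x_{t+1}$ and $-u_t$ are nondecreasing in $Ax_t$. By induction, every $x_t$ and $u_t$ is monotone in $x$. As $x$ sweeps $\mathcal X$, at most $1+T((p+1)^m+2)$ active sets therefore occur.

To enumerate them, solve (1) at the midpoint of a part of $\mathcal X$ not yet covered, which takes polynomial time [16]. Two linear programs in the optimality conditions give the closed interval on which the resulting active set is valid. The law is affine there. The endpoints have polynomial length, independently of the query point. Each round finds a new active set, so polynomially many rounds give all the slopes. ∎

### C. Scope

The reductions use high-precision data, and the planar input polygons are exponentially close to a fixed triangle. The results are worst-case statements and are consistent with the moderate solution times reported in [1]. The exponential gap requires a varying terminal weight for the data (12), because $P=S$ makes the bound of Lemma 3.2(ii) independent of $T$.

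The local stability test of [1] uses the Lipschitz constant of $e$ only on the set where the MPC law is linear. Our results do not concern that quantity. Likewise, Theorem 6.2 concerns the evaluation of $\bar e_\infty$, and not its comparison with the particular stability threshold of [1].

## VIII. Conclusion and Outlook

The optimality conditions of a stable planar MPC problem can execute a program stored in the vertices of its input constraint. As a result, neither low dimension, time invariance, nondegeneracy nor a tolerance exponential in the horizon makes the maximal gain tractable, unless P = NP.

We leave three cases open: two states with a single input, box constraints in fixed dimension, and approximation within a factor arbitrarily close to one when all weights are fixed.

## Appendix: Proofs of §III

*Proof of Lemma 3.1.* Drop the state constraints and the bound $\nu\le3$. The optimal choice of $\nu_t$ is then $g(u_t)_+$. What remains is an unconstrained, strictly convex problem in $(u_t)$, whose optimality conditions are those stated.

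Since $g(u)_+\le\sqrt2|u|$, we have $2h(u)\le3\rho u^2$. The inputs $u_0=\lambda x^{(1)}$ and $u_1=\lambda^2x^{(2)}$, followed by zeros, give $x_1=(\lambda x^{(2)},0)$ and $x_2=0$. Comparing the optimizer with this sequence yields

$$
0.97\sum_{t\ge1}\|x_t\|^2+\rho\sum_{t\ge0}\|v_t\|^2\le2.1\lambda^2\|x\|^2 .
$$

The stated bounds follow. On $\mathcal X$ they give $\|x_t\|<1$ for $t\ge1$ and $\|v_t\|<3$, so the dropped constraints are inactive. They also give invariance of $\mathcal X$ and closed-loop contraction by a factor $0.15$. The constraints active at a stage are at most two adjacent edges of $\mathcal U$. These have independent normals and involve only $v_t$, so LICQ holds. ∎

*Proof of Lemma 3.2.* An optimizer with a given pattern also minimizes the cost over the affine hulls of its faces. On these hulls, variations of $v_t$ vanish at a vertex and are multiples of $(1,s_t)$ on an edge. At an interior stage the optimal $\nu_t$ is zero. The solution is therefore affine in $x$, and its linear part solves (4) with $t=0$. Minimizing $r_0u^2+\|Ax+bu\|_\Pi^2$ gives (5). Comparing this linear part with the zero input gives (ii) for two states with the same pattern.

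The optimality conditions show that the states with a given pattern form a convex set, and the optimizer is continuous in $x$ [2]. Any segment in $\mathcal X$ thus splits into finitely many intervals of constant pattern. The triangle inequality along the segment gives (ii) in general, as well as the upper bound in (i). The lower bound is immediate. ∎

*Proof of Lemma 3.3.* The nominal problem is (4) with all $r_t=0.02$. We claim that $Q\preceq\Pi_t\preceq Q+3\lambda^2I$ for $1\le t\le T-1$. The lower bound is clear.

For $t=T-1$, the input $\lambda(\xi^{(1)}+\tau\xi^{(2)})$ gives $x_T=\lambda\xi^{(2)}(1,\tau)$, which is orthogonal to $q$. For $t<T-1$, the input $\lambda\xi^{(1)}$ gives the successor $(\lambda\xi^{(2)},0)$, and $(\Pi_{t+1})_{11}\le2.03$ by induction. In both cases the cost beyond $\|\xi\|_Q^2$ is at most $3\lambda^2\|\xi\|^2$. This proves the claim, and hence $\|\Pi_t-S\|\le0.03$.

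Put

$$
\kappa_t=\frac{-(\Pi_{t+1})_{12}}{0.02+(\Pi_{t+1})_{22}},\qquad\theta_t=\frac{0.02}{0.02+(\Pi_{t+1})_{22}} .
$$

The nominal optimal trajectory obeys

$$
u_t=\lambda\big((1-\theta_t)x_t^{(1)}+\kappa_tx_t^{(2)}\big),\qquad
x_{t+1}=\lambda\big(x_t^{(2)},\ \kappa_tx_t^{(2)}-\theta_tx_t^{(1)}\big).
$$

For $t\le T-2$ we have $\kappa_t\in[0.47,0.52]$ and $\theta_t\in[0.009,0.011]$. At the last stage, $\kappa_{T-1}=(1+M\tau)/(2.02+M)\in(0,0.5)$ and $\theta_{T-1}\in(0,0.01)$.

Let $\mathcal C=\{x:\ x^{(1)}>0,\ 0.4\le x^{(2)}/x^{(1)}\le0.6\}$. Each step with $t\le T-2$ maps $\mathcal C$ into itself and multiplies the first coordinate by a factor in $[0.4\lambda,0.6\lambda]$. At every stage, $x_t\in\mathcal C$ implies

$$
0.98\lambda x_t^{(1)}\le u_t\le1.32\lambda x_t^{(1)} .
$$

From $\bar x$ we get $\bar u_0=\lambda(\kappa_0+\theta_0-1)\le-\lambda/4$ and $x_1=\lambda(1,\kappa_0+\theta_0)\in\mathcal C$. The claims on $\bar u_t$ follow.

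From $(0,1)$ we get $x_1=\lambda(1,\kappa_0)\in\mathcal C$, and from $(-1,0)$ we get $x_2=\lambda^2\theta_0(1,\kappa_1)\in\mathcal C$. Therefore

$$
\psi_2\ge0.98\lambda^2(0.4\lambda)^{T-2},\qquad\psi_1\ge0.98\cdot0.009\,\lambda^3(0.4\lambda)^{T-3}.
$$

Both bounds are at least $(0.4\lambda)^T/8\ge\lambda^{2T}$. ∎
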